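# Sharp Contact Budgets for Stochastic Hybrid Systems with a Vanishing Reset Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reach-avoid certificates for stochastic hybrid systems with impacts assume that every reset relaunches the state at speed at least $\delta$. The existing bound on the expected number of contacts grows like $\delta^{-2}$. We determine the true order in $\delta$ when the velocity normal to the guard has bounded drift and a noise intensity within a factor $\Lambda$ of a regular positive reference. Over all reset policies, the worst-case order is $\delta^{-\bar\kappa}$ for an explicit $\bar\kappa(\Lambda)\in[\frac12,1)$. The exponent is $\frac12$ for $\Lambda=1$, which covers smooth nondegenerate plants on compact regions. If resets also return a fraction of the landing speed, the worst-case count is bounded, logarithmic, or a smaller power, according to whether that fraction is above, at, or below a critical value $e_*(\Lambda)$. At and above $e_*(\Lambda)$ the certificates remain sound with no margin, and below it they can fail. The value $e_*(1)$ is the classical $\exp(-\pi/\sqrt3)$, but $e_*(\Lambda)$ is unbounded. For $\Lambda\ge8$, a discontinuous noise intensity can make perfectly elastic impacts accumulate in finite time.

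## I. INTRODUCTION

Stochastic hybrid systems describe noisy plants whose motion is interrupted by resets [1], and supermartingale certificates bound their probability of failure [2]. Xia and Cosner [3] recently extended such certificates to controlled random resets triggered by a guard. For a guard on the configuration, such as the ground under a hopping robot, they require every reset to leave at normal speed at least $\delta>0$. This margin excludes Zeno executions and yields a *contact budget*, a bound on the expected number of resets before the task is settled.

A passive impact provides no such margin, because a slow landing produces a slow rebound. The margin has to come from an actuator or from a truncation of the model, and in both cases one wants it small. The budget of [3, Cor. 2] then grows like $\delta^{-2}$. We ask how many contacts a small margin really costs, and when the margin can be zero.

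The classical analysis of a randomly accelerated particle does not answer this, for three reasons. (1) Flights are not independent, since the other coordinates and the controller carry memory. (2) The law of a flight is not explicit. (3) The noise intensity may be known only through bounds, and this turns out to change the exponents.

Our tool is a gauge $\rho$ that measures the distance to grazing contact. It is built from a Riccati equation so that, to leading order, a power of $\rho$ is a submartingale for every admissible noise intensity. Its values on the two sides of the guard single out one restitution coefficient for each power.

We make three contributions. First, we find the sharp order of the budget over all reset policies. Second, we find the sharp order for every restitution coefficient, with upper bounds that allow random, state-dependent and controlled restitution. Third, we identify the least restitution at which the guarantee of [3] holds without a margin, and show that it grows without bound with the uncertainty in the noise intensity.

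### A. Related Work

*Inelastic collapse.* McKean [4] computed the law of one flight of integrated Brownian motion. The critical restitution $\exp(-\pi/\sqrt3)$ for that model appears in [5] and, in the hybrid systems literature, in [6]. Jacob [7] treats it rigorously through the random walk formed by the logarithms of the launch speeds. His moment formula is equivalent to our (7), and for that model the orders in $\delta$ can be derived from his walk. Random boundary laws are studied in [8]. In the physics literature, [9] finds that the collision rate diverges below the threshold, and [10] finds the same threshold for a class of height-dependent forces. To our knowledge, sharp budgets for general plants and controlled resets are new, as is the threshold for $\Lambda>1$.

*Kinetic equations.* Homogeneous solutions built from Tricomi functions describe kinetic Fokker–Planck equations near grazing [11], [12]. For $\Lambda=1$, powers of our gauge are solutions of this kind. For $\Lambda>1$ we borrow the idea of an extremal operator from Pucci [13]. Our elastic Zeno example is a kinetic relative of the examples of Gilbarg and Serrin [14], in which discontinuous coefficients let a diffusion hit a point.

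*Persistence.* The number $\bar\kappa$ coincides with the asymmetry parameter in the persistence problem of Isozaki and Kotani [15]; see also [16]. There it describes one specific process. Here it is shown to be the worst case over a class of plants and policies.

## II. PROBLEM FORMULATION

We consider systems on $\mathbb R^l$ of the form

$$
\mathrm dx_t=f(x_t)\,\mathrm dt+g(x_t)\,\mathrm dW_t\ \ \text{on }\{h>0\},\qquad x^+\sim Q(\cdot\mid x^-,u)\ \ \text{on }\{h=0\}. \tag{1}
$$

The coefficients are Borel and locally bounded, and $\mathcal L$ is the generator of the flow. As in case (ii) of [3, Asm. 1], the guard is at the configuration level: $h\in C^2$ and $\nabla h^\top g\equiv0$. The *normal velocity* $\nu:=\mathcal Lh$ is $C^2$, and its *noise intensity* is $\gamma:=\|\nabla\nu^\top g\|$. During a flight, $\mathrm dh=\nu\,\mathrm dt$ and $\mathrm d\langle\nu\rangle=\gamma^2\mathrm dt$.

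### A. Executions and operators

Fix a reset policy $u=\pi(x^-)$. The initial state has $h>0$, or has $h=0$ and $\nu>0$. Let $\tau_k$ be the $k$-th positive time at which $h=0$. The landing and launch speeds are
$$s_k:=-\nu(x_k^-)\ge0,\qquad v_k:=\nu(x_k^+).$$
Resets keep $h=0$, and $v_k>0$ whenever $s_k>0$.

An *execution* is a weak solution of (1) on $[0,\tau_\infty)$, where $\tau_\infty:=\lim_k\tau_k$. It is *Zeno* if $\tau_\infty<\infty$, and we do not continue it past that time. For a stopping time $\psi$, let $j_\psi:=\#\{k:\tau_k<\psi\}$.

As in [3], a set can be entered through a pre-jump or a post-jump state. At an entrance time $\psi$, we write $x_\psi$ for the entering state and ignore any later reset.

Let $J_kZ$ be the conditional mean of $Z(x_k^+)-Z(x_k^-)$ given the past before the reset. For $Z$ bounded above, we use Dynkin's inequality

$$
\mathbb E\Big[\int_0^\psi\mathcal LZ\,\mathrm dt+\sum_{\tau_k\le\psi}J_kZ\Big]\le\mathbb E\,Z(x_\psi)-Z(x_0). \tag{2}
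$$

It holds when $\psi<\tau_\infty$ and the negative parts on the left are integrable. With $\sup Z$ in place of $\mathbb EZ(x_\psi)$, and the integral ending at $\psi\wedge\tau_\infty$, it holds for any $\psi$. Both forms follow from Itô's formula on compact subintervals of the flights, localization, and Fatou's lemma.

### B. Problem statement

A *certificate with a compatible policy* [3] is a $C^2$ function $V\ge0$ with $V\le1$ on the initial set and $V\ge\lambda$ on the unsafe set. On $\{V<\lambda\}$, outside a closed target, it satisfies $\mathcal LV\le-\zeta<0$ in flight and $J_kV\le0$ at contacts. Its *settling time* is the entrance time of the target or of $\{V\ge\lambda\}$.

**Problem 1.** If $v_k\ge\delta$ for all $k$, find the worst-case order of $\mathbb Ej_\psi/(1+\mathbb E\psi)$ as $\delta\to0$. Decide when certificates remain sound at $\delta=0$.

### C. Assumptions

**Assumption 1 (Normal dynamics).**

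- **(N1)** $|\mathcal L\nu|\le A$ and $\gamma\le\bar\sigma$ for constants $A,\bar\sigma$.
- **(N2)** $\sigma/\Lambda\le\gamma\le\sigma$ for a constant $\Lambda\ge1$ and a $C^2$ function $\sigma>0$ such that $\sigma$, $1/\sigma$, $\mathcal L\sigma$ and $\nabla\sigma^\top g$ are bounded.

**Assumption 2 (Restitution).** For some $\delta\ge0$,
$$v_k\ge\max\{\delta,R_ks_k\},$$
where $R_k$ is drawn with the reset and lies in a fixed interval $[R_-,R_+]\subset(0,\infty)$. Its conditional power means under the policy are
$$m_\kappa(x^-):=(\mathbb E_Q R^\kappa)^{1/\kappa}\quad(\kappa>0),\qquad m_0(x^-):=\exp(\mathbb E_Q\log R).$$

*Remark 1 (Scope).* Condition (N1) is (B2) of [3], and (N2) adds nondegeneracy. If $\gamma$ is only known to lie between two positive constants, $\Lambda$ is their ratio. The proofs use these bounds only along the execution up to the stopping time under study. A smooth plant with $\gamma>0$, stopped on leaving a compact region, therefore qualifies with $\sigma=\gamma$ and $\Lambda=1$. The proofs do not use the Markov property, so they also apply to progressively measurable coefficients with the same bounds.

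## III. SHARP CONTACT BUDGETS

The answer to Problem 1 is expressed through one exponent and one scalar differential equation.

**Definition 1 (Exponent and critical restitution).** Let

$$
\bar\kappa:=\frac3\pi\arctan\frac{\sqrt3\,\Lambda^{2/3}}{2+\Lambda^{2/3}},\qquad\text{so that}\qquad \sin\frac{\pi\bar\kappa}3=\Lambda^{2/3}\sin\frac{\pi(1-\bar\kappa)}3. \tag{3}
$$

For $0\le\kappa\le\bar\kappa$, let $G=G_\kappa$ solve

$$
G'=-\kappa G^2+3\max_{1\le b\le\Lambda^2}b\,z(zG-1),\qquad G(0)=\frac{\Gamma(\frac23)\,\Gamma(\frac{1-\kappa}3)}{\Gamma(\frac13)\,\Gamma(1-\frac\kappa3)}, \tag{4}
$$

where $\Gamma$ is the gamma function. Set

$$
e_\Lambda(\kappa):=\lim_{Z\to\infty}\exp\Big(-\int_{-Z}^ZG_\kappa(z)\,\mathrm dz\Big),\qquad e_*(\Lambda):=e_\Lambda(0). \tag{5}
$$

Lemma 1 shows that $e_\Lambda$ decreases continuously from $e_*(\Lambda)$ to $e_\Lambda(\bar\kappa)=0$. Every restitution coefficient in $[0,e_*(\Lambda)]$ thus corresponds to exactly one exponent $\kappa$. We write $B_\kappa(\delta):=\delta^{-\kappa}$ for $\kappa>0$ and $B_0(\delta):=\log(1/\delta)$, and use the variables

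$$
H:=\tfrac92\sigma^2h,\qquad z:=\nu/H^{1/3},\qquad r:=H^{1/3}+|\nu|,\qquad b:=\sigma^2/\gamma^2\in[1,\Lambda^2]. \tag{6}
$$

**Definition 2 (Extremal system).** A system satisfying Assumption 1 is *$\kappa$-extremal* if, at every state with $h>0$, $b(x)$ attains the maximum in (4) at $z(x)$. For $\Lambda=1$, every system is $\kappa$-extremal for every $\kappa$.

**Theorem 1 (Arbitrary resets).** Under Assumption 1 there is $C$, depending only on the bounds in that assumption, such that for every policy and stopping time,
$$\mathbb E\sum_{\tau_k<\psi}\min\{v_k,1\}^{\bar\kappa}\le C(1+\mathbb E\psi).$$
In particular, a margin $\delta\in(0,1]$ gives $\mathbb Ej_\psi\le C\delta^{-\bar\kappa}(1+\mathbb E\psi)$.

**Theorem 2 (Resets with restitution).** Let Assumptions 1–2 hold and fix $x_0$. The following hold with $C$ independent of $\delta$ and $\psi$.

- (a) If $\inf m_0>e_*(\Lambda)$, then $\mathbb Ej_\psi\le C(1+\mathbb E\psi)$ for all $\delta\ge0$.
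- (b) If $0\le\kappa<\bar\kappa$ and $m_\kappa\ge e_\Lambda(\kappa)$, then $\mathbb Ej_\psi\le CB_\kappa(\delta)(1+\mathbb E\psi)$ for $0<\delta\le\frac12$.
- (c) If $m_0\ge e_*(\Lambda)$, then executions are almost surely non-Zeno, even for $\delta=0$.

**Theorem 3 (Sharpness).** Consider a $\kappa$-extremal system with $v_k=\max\{\delta,R_ks_k\}$. Here $R_k$ is as in Assumption 2 if $\kappa<\bar\kappa$, and $R_k\equiv0$ if $\kappa=\bar\kappa$. Start on the guard with $\nu=v_0\in(0,\varepsilon)$, and let $\theta$ be the entrance time of $\{h\ge\varepsilon\}\cup\{|\nu|\ge\varepsilon\}$, where $\varepsilon$ is sufficiently small.

- (a) If $m_\kappa\equiv e_\Lambda(\kappa)$ and $v_0$ is sufficiently small, there is $c>0$ such that $\mathbb E\theta\le1$ and $\mathbb Ej_\theta\ge cB_\kappa(\delta)$ for all small $\delta>0$.
- (b) If $\delta=0$, $0<\kappa<\bar\kappa$ and $m_\kappa\le e_\Lambda(\kappa)$, then the execution is Zeno before $\theta$ with probability at least $1-C\varepsilon-C(v_0/\varepsilon)^\kappa$.
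- (c) For every $\Lambda$, $\kappa$ and constant $\sigma$, such systems exist in the plane with $\mathcal L\nu=0$ and $R\equiv e_\Lambda(\kappa)$. The bounds in (a) also hold for a family of planar systems with $C^\infty$ Lipschitz coefficients, one for each $\delta$, with the same resets, $\mathcal L\nu=0$ and $\sigma/\Lambda\le\gamma\le\sigma$.

By (c), the exponents cannot be lowered even for smooth plants if the constant may depend on the plant only through the bounds on its drift and noise.

**Corollary 1 (Certificates without a margin).** Let Assumptions 1–2 hold with $\delta=0$ and $m_0\ge e_*(\Lambda)$. For every certificate with a compatible policy, the mean settling time is at most $V(x_0)/\zeta$, and the target is reached before the unsafe set with probability at least $1-V(x_0)/\lambda$. For every constant restitution in $(0,e_*(\Lambda))$, the probability bound fails for some certificate of some system satisfying Assumption 1.

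The proofs use five lemmas. Lemmas 1–2 construct the gauge, Lemma 3 is a momentum balance, Lemma 4 turns the gauge into a submartingale, and Lemma 5 constructs extremal systems. Positive constants $c,C$ may change from line to line.

**Lemma 1 (Profile).** For $0\le\kappa\le\bar\kappa$, the solution of (4) exists on $\mathbb R$ and has the following properties.

- (i) $0<zG<1$ for $z>0$, and $zG=1+O(z^{-3})$ as $z\to+\infty$.
- (ii) If $\kappa<\bar\kappa$, then $G$ has exactly one zero $z_0<0$, $zG=1$ at exactly one point $z_*<z_0$, and $zG=1+O(|z|^{-3})$ as $z\to-\infty$.
- (iii) If $\kappa=\bar\kappa$, then $G>0$, and $\exp(\kappa\int_0^zG)$ and its first two derivatives decay faster than any power as $z\to-\infty$.
- (iv) $e_\Lambda$ is continuous and strictly decreasing, with $e_\Lambda(\bar\kappa)=0$. Moreover,

$$
e_1(\kappa)^\kappa=2\cos\frac{\pi(1+\kappa)}3\quad(\kappa>0),\qquad e_*(1)=\exp(-\pi/\sqrt3), \tag{7}
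$$

$$
\log e_*(\Lambda)\ge0.7\,\Lambda^{2/3}-2.7>0\qquad(\Lambda\ge8). \tag{8}
$$

*Proof.* Let $\alpha:=(1-\kappa)/3$, and let $M,U$ be the Kummer and Tricomi functions [17]. For $\kappa>0$ and a fixed maximizer $b$, the substitution $G=w'/(\kappa w)$ turns (4) into

$$
w''=3bz(zw'-\kappa w). \tag{9}
$$

This is Kummer's equation with parameters $(-\kappa/3,2/3)$ in the variable $bz^3$.

*Step 1 (positive half-line).* Take $b=1$ and $w=U(-\frac\kappa3,\frac23,z^3)$. Use $U'(a,c,t)=-aU(a+1,c+1,t)$ and $U(a,c,t)=t^{1-c}U(a-c+1,2-c,t)$ to obtain
$$zG=U(\alpha,\tfrac13,z^3)\big/U(\alpha,\tfrac43,z^3).$$
Letting $z\downarrow0$ gives the initial value in (4). By the integral representation of $U$, this ratio is the mean of $1/(1+t)$ under the density on $t>0$ proportional to
$$\exp(-z^3t)\,t^{-1}(1+t)^{1/3}\big(t/(1+t)\big)^\alpha .$$
This proves (i) and confirms that $b=1$ is the maximizer. The case $\kappa=0$ follows by continuity of the formula.

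The derivative of the mean in $\alpha$ is the covariance of $1/(1+t)$ and $\log(t/(1+t))$, which is negative. Hence $G_\kappa(z)$ increases strictly with $\kappa$ for $z>0$. The right side of (4) is nonincreasing in $\kappa$, so backward comparison shows that $G_\kappa(z)$ is nondecreasing in $\kappa$ for $z\le0$ as well.

*Step 2 (negative half-line).* While $G\ge0$ and $z<0$, the maximizer is $b=\Lambda^2$. Then (9) has the solutions
$$w_0=\exp(\Lambda^2z^3)\,U(\tfrac{2+\kappa}3,\tfrac23,-\Lambda^2z^3),\qquad w_1=-z\,M(\alpha,\tfrac43,\Lambda^2z^3).$$
The first is positive and increasing, and it decays with its derivatives faster than any power at $-\infty$. The second is positive for $z<0$, grows like $|z|^\kappa$, and has $w_1(0)=0$ and $w_1'(0)=-1$. The expansion of $U$ at zero and the reflection formula give

$$
\frac{w_0'(0)}{\kappa w_0(0)}=\Lambda^{2/3}\frac{\Gamma(\frac23)\Gamma(\frac\kappa3)}{\Gamma(\frac13)\Gamma(\frac{2+\kappa}3)}=G(0)\,\frac{\Lambda^{2/3}\sin(\pi(1-\kappa)/3)}{\sin(\pi\kappa/3)} .
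$$

For $\kappa=\bar\kappa$, (3) shows that $G=w_0'/(\kappa w_0)$ on $z\le0$, which proves (iii). For $0<\kappa<\bar\kappa$, the solution matching $G(0)$ is a combination of $w_0$ and $w_1$ with positive coefficients. It is positive and tends to infinity at $-\infty$, so $G$ reaches zero at some $z_0<0$. By comparison, so does $G_0$.

With $y=-z$ and $q=zG$, equation (4) reads
$$y\,\frac{\mathrm dq}{\mathrm dy}=q-\kappa q^2+3y^3\max_b\,b(1-q).$$
The right side is positive on $0\le q\le1$, where it is at least $(1-\kappa)q$. Thus $q$ crosses $0$ once and $1$ once. Afterwards $y\,\mathrm dq/\mathrm dy\le q-3y^3(q-1)$, which gives global existence and $q-1=O(y^{-3})$. This proves (ii).

*Step 3 (monotonicity).* We have
$$\log e_\Lambda(\kappa)=\log e_\Lambda(0)-\int_{\mathbb R}(G_\kappa-G_0)\,\mathrm dz.$$
The integrand is nonnegative, continuous and nondecreasing in $\kappa$, and strictly increasing for $z>0$. It is integrable for $\kappa<\bar\kappa$ by (i)–(ii). It is not integrable for $\kappa=\bar\kappa$, because $G_{\bar\kappa}>0$ and $G_0\sim1/z$ at $-\infty$. Dominated and monotone convergence give the first claim of (iv).

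*Step 4 (the case $\Lambda=1$).* Here (9) is linear on $\mathbb R$, with
$$w=\frac{\Gamma(1/3)}{\Gamma(\alpha)}M(-\tfrac\kappa3,\tfrac23,z^3)+\frac{\Gamma(-1/3)}{\Gamma(-\kappa/3)}\,z\,M(\alpha,\tfrac43,z^3).$$
We have $w\sim z^\kappa$ at $+\infty$. Since $M(a,c,-t)\sim\Gamma(c)t^{-a}/\Gamma(c-a)$,
$$e_1(\kappa)^\kappa=\lim_{y\to\infty}\frac{w(-y)}{y^\kappa}=\frac2{\sqrt3}\Big(\sin\frac{\pi(1-\kappa)}3-\sin\frac{\pi\kappa}3\Big)=2\cos\frac{\pi(1+\kappa)}3 .$$
Taking the $\kappa$-th root and letting $\kappa\downarrow0$ completes (7).

*Step 5 (large $\Lambda$).* Let $p_\Lambda(y):=-G_0(-y)$. Then $p_\Lambda'=3\max_b by(1-yp_\Lambda)$ and $p_\Lambda(0)=-\Gamma(\frac23)$. For each fixed $b\in[1,\Lambda^2]$,
$$p_\Lambda(y)\ge\exp(-by^3)\Big(3b\int_0^yt\exp(bt^3)\,\mathrm dt-\Gamma(\tfrac23)\Big),$$
with equality when $\Lambda=1$. Let $y_1:=\Lambda^{-2/3}\le\frac14$. Taking $b=\Lambda^2$ and using $\int_0^1t\exp(t^3)\,\mathrm dt\ge\frac12+\frac15+\frac1{16}$ gives $p_\Lambda(y_1)\ge0.8\Lambda^{2/3}-0.5$. The equality case gives $p_1(y_1)\le-1$.

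The difference $d:=p_\Lambda-p_1$ satisfies $d(0)=0$ and $d'\ge-3y^2d$, so $d\exp(y^3)$ is nondecreasing. Since $G_0$ does not depend on $\Lambda$ for $z>0$,
$$\log e_*(\Lambda)+\frac\pi{\sqrt3}=\int_0^\infty d\,\mathrm dy\ge0.8\Lambda^{2/3}\big(\Gamma(\tfrac43)-y_1\big).$$
With $\Gamma(\frac43)>0.89$, this gives (8). ∎

Let $F'=G_\kappa$, normalized so that $F(z)-\log z\to0$ at $+\infty$. Define the *gauge*
$$\rho:=H^{1/3}\exp F(z).$$
By Lemma 1 it extends continuously to the guard, and

$$
\rho=v\ \text{ at a launch with speed }v,\qquad \rho=e_\Lambda(\kappa)\,s\ \text{ at a landing with speed }s. \tag{10}
$$

Also $\rho\le Cr$, and $\rho\ge cr$ if $\kappa<\bar\kappa$. Since $F(z)-\log z$ decreases on $z>0$, we have $\rho\ge\nu$ everywhere.

Put $\varphi_\kappa(t):=(t^\kappa-1)/\kappa$ and $\varphi_0:=\log$. We say that $\Psi=H^{\beta/3}w(z)$ has *degree* $\beta$ if $w\in C^2$ and $|w^{(i)}(z)|\le C(1+|z|)^{\beta-i}$ for $i=0,1,2$.

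**Lemma 2 (Flow estimates).** Under Assumption 1, the following hold on $\{h>0\}$ for $r$ in any bounded range.

- (a) $\mathcal L\varphi_\kappa(\rho)\ge-Cr^{\kappa-1}$ and $\|\nabla\varphi_\kappa(\rho)^\top g\|\le Cr^{\kappa-1}$. For a $\kappa$-extremal system, $|\mathcal L\varphi_\kappa(\rho)|\le Cr^{\kappa-1}$.
- (b) For $\kappa<\bar\kappa$ and $\beta:=\kappa+\frac12$, there is $\Psi$ of degree $\beta$ with $0\le\Psi\le2\rho^\beta$, $\Psi=\rho^\beta$ on the guard, and $\mathcal L\Psi\ge cr^{\beta-2}-Cr^{\beta-1}$.
- (c) There is $\chi$ of degree $0$ with $\mathcal L\chi\ge cr^{-2}-Cr^{-1}$.

*Proof.* *Step 1 (principal part).* In flight,
$$\mathrm dH=\tfrac92\sigma^2\nu\,\mathrm dt+H\sigma^{-2}\,\mathrm d(\sigma^2),$$
and $\sigma^2$ has bounded drift and diffusion by (N2). If $\Psi$ has degree $\beta$, direct differentiation shows that $H\Psi_H$ and $H^2\Psi_{HH}$ are $O(r^\beta)$, while $\Psi_\nu$ and $H\Psi_{H\nu}$ are $O(r^{\beta-1})$. Hence

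$$
\mathcal L\Psi=\tfrac12\gamma^2\mathcal K\Psi+O(r^{\beta-1}),\qquad\|\nabla\Psi^\top g\|=O(r^{\beta-1}),\qquad\mathcal K:=\partial_\nu^2+9b\nu\,\partial_H. \tag{11}
$$

By Lemma 1 and (4), $G=O(1/|z|)$ and $G'=O(z^{-2})$ at $+\infty$, and also at $-\infty$ if $\kappa<\bar\kappa$. Together with Lemma 1(iii), this shows that $\rho^\kappa$ has degree $\kappa$. For $\kappa=0$, the derivatives of $\log\rho$ obey the same bounds with $\beta=0$, so (11) applies to it too.

*Step 2 (the gauge).* Differentiation gives
$$\mathcal K\varphi_\kappa(\rho)=\rho^\kappa H^{-2/3}D,\qquad D:=G'+\kappa G^2-3bz(zG-1).$$
By (4), $D\ge0$, with equality for an extremal system. This proves (a).

*Step 3 (the corrector).* Choose $\xi\in C_c^\infty(\mathbb R)$ with $\xi(z)=-z$ near $z_0$. Set $\Psi:=\rho^\beta(1+\mu\xi(z))$ for a small $\mu>0$. Since $\mathcal K\rho^\beta=\beta\rho^\beta H^{-2/3}(D+\frac12G^2)$,
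$$\mathcal K\Psi\ge\rho^\beta H^{-2/3}\Big[\tfrac\beta2(1+\mu\xi)G^2+\mu\big(2\beta G\xi'+\xi''-3bz^2\xi'\big)\Big].$$
On a fixed neighborhood of $z_0$, the last parenthesis equals $3bz^2-2\beta G$ and is at least $c$. Outside that neighborhood, $G^2\ge c/(1+z^2)$, and the parenthesis is bounded with compact support. For small $\mu$ the bracket is therefore at least $c/(1+z^2)$ everywhere. Since $H^{-2/3}/(1+z^2)\ge r^{-2}$, (b) follows from (11).

*Step 4 (the clock).* Let
$$\omega(z):=\exp(z^3)\int_z^\infty\frac{\exp(-t^3)}{1+t^2}\,\mathrm dt,\qquad\chi:=\int_z^\infty\omega(t)\,\mathrm dt .$$
L'Hôpital's rule gives $\omega\sim1/(3z^4)$ at both ends, so $\chi$ has degree $0$. Finally,
$$\mathcal K\chi=H^{-2/3}\big[(1+z^2)^{-1}+3(b-1)z^2\omega\big]\ge r^{-2},$$
which proves (c). ∎

**Lemma 3 (Momentum balance).** Under (N1),

$$
\mathbb E\sum_{\tau_k<\psi}\arctan v_k\le\pi+(A+\bar\sigma^2)\,\mathbb E\psi. \tag{12}
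$$

Under Assumption 1, for $0<\kappa\le1$ and $\theta$ as in Theorem 3 with $\varepsilon$ small,

$$
\mathbb E\int_0^{\psi\wedge\tau_\infty}|\nu|^{\kappa-1}\mathbf 1[|\nu|<1]\,\mathrm dt\le C(1+\mathbb E\psi),\qquad \mathbb E\int_0^{\theta\wedge\tau_\infty}|\nu|^{\kappa-1}\mathrm dt\le C\varepsilon^{1+\kappa}. \tag{13}
$$

*Proof.* Every reset increases $\nu$. Applying (2) to $\arctan\nu$ gives (12).

Let $\Xi$ be a bounded nondecreasing function whose derivative is $1+\operatorname{sgn}(\nu)|\nu|^\kappa$ on $[-1,1]$, decreases linearly to zero on $[1,2]$, and vanishes elsewhere. Itô's formula applies because $\Xi'$ is absolutely continuous [18, Ch. VI]. We have
$$\mathcal L\,\Xi(\nu)\ge c|\nu|^{\kappa-1}\mathbf 1[|\nu|<1]-C,$$
so (2) gives the first bound in (13).

On $|\nu|<\varepsilon$ we have $\mathcal L\,\Xi(\nu/\varepsilon)\ge c\varepsilon^{-1-\kappa}|\nu|^{\kappa-1}-2A/\varepsilon$. The first term is at least $c\varepsilon^{-2}$, so it absorbs the second for small $\varepsilon$. Then (2) gives the second bound. ∎

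*Remark 2.* Inequality (12) improves the order $\delta^{-2}$ to $\delta^{-1}$ without any nondegeneracy. A noiseless ball relaunched at speed $\delta$ under gravity attains that order, consistent with $\bar\kappa\to1$ as $\Lambda\to\infty$.

For $\kappa<\bar\kappa$, define
$$Y:=S\big(\varphi_\kappa(\rho)+\Psi\big)+K\arctan\nu .$$
Here $S$ is smooth, nondecreasing, the identity on $(-\infty,2]$ and constant on $[3,\infty)$, and $K$ is a large constant. The function $Y$ is bounded above, and

$$
Y=\varphi_\kappa(\rho)+o(\rho^\kappa)\ \text{ as }\rho\to0,\qquad Y\ge\varphi_\kappa(\rho\wedge1)\ \text{ on }\{\nu\ge0\}. \tag{14}
$$

**Lemma 4 (Gauge submartingale).** Let Assumption 1 hold.

- (a) $\mathcal LY\ge-C$ in flight, and almost surely every landing has $s_k>0$.
- (b) If Assumption 2 holds and $m_\kappa\ge e_\Lambda(\kappa)$, then $J_kY\ge0$. Hence $Y(x_t)+Ct$, stopped at any $\tau_n$, is a submartingale. For $\kappa=0$, moreover, $J_kY\ge\min\{1,\log(m_0/e_*(\Lambda))\}$.

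*Proof.* *Step 1 (flights).* For small $r$, Lemma 2 gives
$$\mathcal L(\varphi_\kappa(\rho)+\Psi)\ge cr^{\kappa-3/2}-Cr^{\kappa-1}\ge0.$$
For large $r$, the first term of $Y$ is constant. In between, its generator is bounded below by Lemma 2 and (11). Since $\mathcal L\arctan\nu$ is bounded, $\mathcal LY\ge-C$.

Now take $\kappa=0$ and condition on the start of a flight. Stop at the landing, at a fixed time $t$, or when $r=1/n$, whichever is first. In the last case $Y\le C-\log n$. By (2), that case has probability $O(1/\log n)$. Thus no flight reaches $r=0$.

*Step 2 (resets).* Write $e=e_\Lambda(\kappa)$. On the guard, the first term of $Y$ is $S(\varphi_\kappa(\rho)+\rho^\beta)$, which is nondecreasing in $\rho$. By (10), a reset takes $\rho$ from $es$ to at least $Rs$.

If $s\le s_0:=1/\max\{e,R_+\}$, then $S$ acts as the identity at both of these values. We have $\mathbb E_Q\varphi_\kappa(Rs)=\varphi_\kappa(m_\kappa s)$, and Jensen's inequality gives $\mathbb E_Q(Rs)^\beta\ge(m_\kappa s)^\beta$. Therefore
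$$J_kY\ge\varphi_\kappa(m_\kappa s)-\varphi_\kappa(es).$$
If $s>s_0$, the first term of $Y$ drops by at most a constant, since $\rho\ge R_-s_0$ after the reset. The second term rises by at least $K\arctan s_0$. For large $K$ the total jump is at least $1$. ∎

**Lemma 5 (Planar extremal systems).** Fix a constant $\sigma$ and $\kappa\in[0,\bar\kappa]$. Let $\gamma=\sigma/\Lambda$ where $h>0$ and $z(zG_\kappa-1)>0$, and let $\gamma=\sigma$ elsewhere. The system
$$\mathrm dh=\nu\,\mathrm dt,\qquad\mathrm d\nu=\gamma(h,\nu)\,\mathrm dW,\qquad v_k=\max\{\delta,e_\Lambda(\kappa)s_k\}$$
has an execution from $(0,v_0)$ whenever $\delta>0$ or $\kappa<\bar\kappa$. For $\delta>0$, it can be chosen so that $\mathbb Ej_\theta\le\liminf_n\mathbb Ej_\theta^{(n)}$, where $j_\theta^{(n)}$ is the corresponding count for a sequence of mollifications $\gamma_n$ of $\gamma$.

*Proof.* Let $\delta>0$. The mollified systems have non-Zeno executions $x^n$ by (12). The martingales $N^n:=\int\gamma_n(x^n)\,\mathrm dW$ have uniformly Lipschitz brackets, so they are tight. Passing to a subsequence and a Skorokhod representation, $(N^n,\langle N^n\rangle)\to(N,\langle N\rangle)$ locally uniformly, almost surely. The limit is a continuous martingale with $\sigma^2/\Lambda^2\le\mathrm d\langle N\rangle/\mathrm dt\le\sigma^2$.

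Construct $x$ from $\mathrm dh=\nu\,\mathrm dt$, $\mathrm d\nu=\mathrm dN$ and the same reset rule. By Remark 1, (12) and Lemma 4(a), it has finitely many contacts in bounded time, all with positive landing and launch speeds. Induction over the contacts shows that the contact times and speeds of $x^n$ converge to those of $x$, and that $x_t^n\to x_t$ at all other times.

In $\{h>0\}$, $\gamma$ is continuous off the curves $\nu=0$ and, if $\kappa<\bar\kappa$, $\nu=z_*H^{1/3}$. Inside a flight, both $\nu$ and $\nu-z_*H^{1/3}$ are semimartingales with bracket $\langle N\rangle$. By the occupation formula, $x$ spends no time on these curves. Hence $\langle N\rangle=\int\gamma^2(x)\,\mathrm dt$, and $\int\gamma(x)^{-1}\mathrm dN$ is a Wiener process that drives $x$.

If $\tau_k<\theta$, the path up to $\tau_k$ stays at positive distance from the set defining $\theta$. Thus $j_\theta\le\liminf j_\theta^{(n)}$, and Fatou's lemma applies.

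For $\delta=0$, concatenate independent rescaled copies of the first flight just constructed. This gives an execution because $\gamma$ is invariant under $(h,\nu)\mapsto(c^3h,c\nu)$. ∎

### A. Proofs of the Main Theorems

*Proof of Theorem 1.* Take $\kappa=\bar\kappa$. Let $\eta(h,\nu)\in[0,1]$ be smooth, compactly supported in $\{|\nu|<1\}$, and equal to $1$ for $0\le h\le\frac12$, $|\nu|\le\frac12$. Since $r\ge|\nu|$, Lemma 2(a) gives
$$\mathcal L(\eta\rho^{\bar\kappa})\ge-C|\nu|^{\bar\kappa-1}\mathbf 1[|\nu|<1].$$
By (10), the bounded function $\eta\rho^{\bar\kappa}$ vanishes at every landing. It therefore jumps by at least $v_k^{\bar\kappa}\mathbf 1[v_k\le\frac12]$ at the $k$-th reset. Now (2) and (13) bound the sum over launches with $v_k\le\frac12$, and (12) bounds the rest. ∎

*Proof of Theorem 2.* *Step 1 (part (a)).* Take $\kappa=0$. Lemma 4 gives $J_kY\ge c$ and $\mathcal LY\ge-C$, so (2) proves the claim.

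*Step 2 (escape from one scale).* For (b), monotone convergence lets us assume that $\psi$ is bounded and at most some $\tau_n$. Fix a small $v_*$. By (12), the expected number of launches faster than $v_*$ is at most $C(1+\mathbb E\psi)$. Sort the other launches into bins $(v/2,v]$, with $v=2^{-i}v_*$.

For a launch in such a bin at time $\tau_k<\psi$, let $T_k$ be the first later time at which $\nu\in\{0,8v\}$, or $\psi$ if that is earlier. No contact occurs in $(\tau_k,T_k]$. On that interval $\mathcal L\nu^2\ge c$, so $\mathbb E[T_k-\tau_k\mid\mathcal F_{\tau_k}]\le Cv^2$. It follows that
$$\mathbb E[\nu(x_{T_k})\mid\mathcal F_{\tau_k}]\ge v/2-Cv^2\ge v/4 .$$
Hence, with conditional probability at least $1/32$, either $T_k=\psi$ or $\nu(x_{T_k})=8v$. The first alternative occurs for at most one $k$ over all bins. Call the second a *success*.

*Step 3 (counting successes).* Let $a:=\varphi_\kappa(v)+v^\kappa$. By (14), $Y\le a$ at each launch in the bin, provided $v_*$ is small. At a success,
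$$Y\ge\varphi_\kappa(8v)\ge\varphi_\kappa(v)+v^\kappa\log8\ge a+v^\kappa .$$
The map $y\mapsto\max\{y,a\}$ is convex, nondecreasing and $1$-Lipschitz. By Lemma 4, $\max\{Y,a\}+Ct$ is therefore a submartingale. Its increment on each $[\tau_k,T_k]$ is nonnegative, and is at least $v^\kappa$ on a success. Its expected increments on the complementary intervals are nonnegative by optional sampling. Thus
$$v^\kappa\,\mathbb E[\text{number of successes in the bin}]\le\sup Y-Y(x_0)+C\,\mathbb E\psi .$$
Only bins with $v\ge\delta$ are occupied, and the sum of $v^{-\kappa}$ over them is at most $CB_\kappa(\delta)$. With Step 2, this proves (b).

*Step 4 (part (c)).* Take $\kappa=0$ and fix $t$. On $[0,t]$, the submartingales of Lemma 4 are bounded above uniformly in $n$. By the maximal inequality, $Y$ is almost surely bounded below on $[0,t\wedge\tau_\infty)$. By (14), the launch speeds before $t$ are bounded away from zero. Then (12) shows that there are finitely many of them. ∎

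*Proof of Theorem 3.* *Step 1 (exit).* By (13) with $\kappa=1$, $\mathbb E[\theta\wedge\tau_\infty]\le C\varepsilon^2$.

Suppose $\delta>0$, so that $\tau_\infty=\infty$. An exit through $h=\varepsilon$ requires $\theta\ge1$, and so has probability $O(\varepsilon^2)$. Otherwise $\nu(x_\theta)=-\varepsilon$ or $\nu(x_\theta)\ge\varepsilon$. Resets increase $\nu$, so $\mathbb E\min\{\nu(x_\theta),\varepsilon\}\ge-A\,\mathbb E\theta\ge-C\varepsilon^2$. For small $\varepsilon$, this forces

$$
\mathbb P[\nu(x_\theta)\ge\varepsilon]\ge\tfrac13 . \tag{15}
$$

*Step 2 (positive exponents).* Let $\kappa>0$ and $m_\kappa\le e_\Lambda(\kappa)$. Since $\max\{\delta,Rs\}^\kappa\le\delta^\kappa+(Rs)^\kappa$, (10) gives $J_k\rho^\kappa\le\delta^\kappa$. Extremality gives $\mathcal L\rho^\kappa\le C|\nu|^{\kappa-1}$. Apply (2) to $-\rho^\kappa$ at $\theta\wedge\tau_n$, and use (13) and Fatou's lemma:

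$$
\mathbb E[\rho^\kappa(x_\theta);\ \theta<\tau_\infty]\le v_0^\kappa+C\varepsilon^{1+\kappa}+\delta^\kappa(1+\mathbb Ej_\theta). \tag{16}
$$

The last term is absent when $\delta=0$.

For $\delta>0$, the left side is at least $\varepsilon^\kappa/3$, by (15) and $\rho\ge\nu$. Choosing $\varepsilon$ and then $v_0$ small proves (a) for $\kappa>0$.

For $\delta=0$ and $\kappa<\bar\kappa$, every exit has $\rho\ge cr\ge c\varepsilon$. Then (16) gives $\mathbb P[\theta<\tau_\infty]\le C\varepsilon+C(v_0/\varepsilon)^\kappa$. On the complement, $\tau_\infty$ is finite by Step 1. This proves (b).

*Step 3 (the critical case).* Let $\kappa=0$ and $m_0\equiv e_*(\Lambda)$. For small $\varepsilon$, Lemma 2 gives $\mathcal L\Psi\ge cr^{-1}$ and $\mathcal L\chi\ge cr^{-2}$ before $\theta$. Both functions are bounded up to $\theta$. Also $J_k\chi\ge-C$, and $J_k\Psi\ge0$ by Jensen's inequality. Hence

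$$
\mathbb E\int_0^\theta r^{-1}\mathrm dt\le C,\qquad\mathbb E\int_0^\theta r^{-2}\mathrm dt\le C(1+\mathbb Ej_\theta). \tag{17}
$$

Let $\ell:=\log(\rho/\delta)$. By Lemma 2(a) and $|\log\rho|\le C/r$,
$$\mathcal L\ell^2\le Cr^{-1}\log(1/\delta)+Cr^{-2}.$$
A reset replaces $\ell$ by $\max\{0,\ell+\log(R/e_*)\}$. The variable $\log(R/e_*)$ is bounded with conditional mean zero, so $J_k\ell^2\le C$. Applying (2) to $-\ell^2$ and using (17),
$$\mathbb E\,\ell^2(x_\theta)-\log^2(v_0/\delta)\le C_1\log(1/\delta)+C(1+\mathbb Ej_\theta),$$
where $C_1$ does not depend on $v_0$ or $\delta$.

Since $\rho(x_\theta)\ge c\varepsilon$, the left side is at least $2\log(c\varepsilon/v_0)\log(v_0/\delta)$ whenever $\delta<v_0<c\varepsilon$. Choose $v_0$ with $\log(c\varepsilon/v_0)\ge C_1$. Then $\mathbb Ej_\theta\ge c\log(1/\delta)$ for small $\delta$, which completes (a).

*Step 4 (existence).* The system of Lemma 5 is $\kappa$-extremal. For each $\delta>0$, one of its mollifications has at least half its expected count, and Step 1 applies to that mollification with the same constants. This proves (c). ∎

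*Proof of Corollary 1.* By Theorem 2(c), executions are non-Zeno, and the supermartingale argument of [3] applies. Indeed, with $\psi$ the settling time, $V(x_{t\wedge\psi})+\zeta(t\wedge\psi)$ is a nonnegative supermartingale. Hence $\zeta\,\mathbb E\psi\le V(x_0)$ and $\lambda\,\mathbb P[V(x_\psi)\ge\lambda]\le V(x_0)$, and the unsafe set is not entered before $\psi$.

For the converse, write the restitution as $e_\Lambda(\kappa)$ with $0<\kappa<\bar\kappa$, and take the system of Lemma 5 with $\delta=0$. Let the target be $\{|\nu|\ge1\}$ and let the unsafe set be empty. Let $V\in[0,1]$ be a nonincreasing $C^2$ function of $\nu$ that equals $1-\exp(\nu-2)$ on $[-1,1]$. Outside the target $\mathcal LV\le-c$, and no reset increases $V$. So $V$ is a certificate at every level $\lambda>1$. By Theorem 3(b), however, the probability of reaching the target from $(0,v_0)$ tends to zero with $v_0$. ∎

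## IV. EXAMPLES

The following examples are analytic consequences of the results above.

### A. Example 1: Smooth Plants with Newton Restitution

*System.* Take any plant satisfying Assumption 1 with $\Lambda=1$, in any dimension. Let $v_k=\max\{\delta,es_k\}$ for a constant $e$. The controller may reset the other coordinates arbitrarily.

*Results.* Every such plant is extremal, so the upper and lower bounds match for each plant. Near grazing, in the setting of Theorem 3, they give:

| Restitution | Order of the expected contact count |
|---|---|
| $e>\exp(-\pi/\sqrt3)$ | $O(1)$ |
| $e=\exp(-\pi/\sqrt3)$ | $\log(1/\delta)$ |
| $0<e<\exp(-\pi/\sqrt3)$ | $\delta^{-\kappa}$, where $\kappa\in(0,\frac12)$ solves $e^\kappa=2\cos\frac{\pi(1+\kappa)}3$ |
| $e=0$ | $\delta^{-1/2}$ |

Theorem 1 also allows a margin that shrinks with the contact index. For these plants, $v_k\ge k^{-2}$ excludes Zeno executions, because $\sum_k\min\{v_k,1\}^{1/2}$ diverges. A noiseless ball under gravity launched at exactly those speeds is Zeno.

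### B. Example 2: A Hopping Robot

*System.* The hopper of [3, Ex. 2] has $\mathcal L\nu=-1$ and $\gamma=0.05$, so $\Lambda=1$. Its certificate gives $\mathbb E\psi\le200$, and the published contact budget is $1144$.

*Results.* If its margin is lowered, Theorem 1 bounds the count by $C\delta^{-1/2}(1+\mathbb E\psi)$ for every damper policy.

At the published margin, the momentum balance behind Lemma 3 gives a numerical improvement. Before settling, $s_k\ge0.40$, $v_k\ge0.35$ and $|\nu|\le\sqrt5$, and the initial velocity is at least $1.5$. Taking expectations in the equation for $\nu$ gives
$$0.75\,\mathbb Ej_\psi\le200+\sqrt5-1.5,$$
so $\mathbb Ej_\psi\le268$.

### C. Example 3: Zeno Executions with Elastic Impacts

*System.* Take $\mathrm dh=\nu\,\mathrm dt$ and $\mathrm d\nu=\gamma(h,\nu)\,\mathrm dW$ with $\frac18\le\gamma\le1$. Then $\Lambda=8$ and $\bar\kappa\approx0.82$. Let the impacts be perfectly elastic.

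*Results.* By (8), $e_*(8)>1$, so $e_8(\kappa)=1$ for some $\kappa\in(0,\bar\kappa)$. The corresponding extremal intensity is $\frac18$ during slow descent, $z_*<z<0$, and $1$ otherwise. By Theorem 3(b), its executions are Zeno with probability tending to one as the initial speed tends to zero. This happens although no impact dissipates energy and the noise never vanishes.

With a margin $\delta$, Theorem 3(c) gives smooth plants obeying the same bounds whose expected contact count is at least $c\delta^{-\kappa}$. For constant intensity, the count stays bounded.
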